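# Exact Local Minimizers of Single Hidden Layer ReLU Networks in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that trains a single hidden layer ReLU classifier to exact local optimality. The objective is the logistic loss with weight decay, and the width, the input dimension and the sample size are arbitrary. We assume only that the inputs carry a small amount of noise, such as Gaussian noise of inverse-polynomial variance. From any fixed initialization, the algorithm may delete neurons and then returns, with high probability, a strict local minimizer of the remaining network. This point is optimal on a ball of inverse-polynomial radius, it is an exact Fréchet-critical point of the full network, and its loss exceeds the initial loss by at most $\varepsilon$. The objective is neither smoothed nor tilted. We also show that the task becomes NP-hard on the same inputs if deleting neurons is not allowed.

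## 1 Introduction

Neural networks are trained by local search, so a basic theoretical question is whether local search can be carried to its end efficiently. We study this question for single hidden layer networks with activation $\sigma(t)=\max(t,0)$. Given inputs $x_j\in\mathbb R^n$ and labels $y_j\in\{\pm1\}$ for $j\in[m]$, the training problem is

$$
\min_\theta\ L(\theta)=\frac1m\sum_{j=1}^m\ell\Big(y_j\sum_{i=1}^N\alpha_i\,\sigma(\langle u_i,\bar x_j\rangle)\Big)+\frac\gamma2\|\theta\|^2. \tag{P}
$$

Here $\ell(t)=\log(1+e^{-t})$, $\bar x_j=(x_j,1)$, and $\theta=(\alpha_i,u_i)_{i\in[N]}$.

Tschernutter, Kraus and Feuerriegel (2024) asked for a method that optimizes such an objective directly and has guarantees without over-parametrization. Their algorithm DCON treats regularized least squares by applying the difference-of-convex algorithm (DCA) to one neuron at a time. It converges to a limiting-critical point under an assumption about the kinks that the iterates meet. The limit is not guaranteed to be a local minimizer, and the bound on the number of DCA steps for a single neuron is $2^m$.

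Both gaps come from *concave kinks*, where the loss is locally the minimum of two pieces. A descent method may cross very many of them while gaining almost nothing, and a point at which progress stalls need not be close to any local minimizer.

We close both gaps for (P) in the smoothed model of Spielman and Teng (2004), with an algorithm that we call DCWALK. Our contributions are:

1. On noisy inputs, DCWALK finds an exact strict local minimizer of a pruned network in polynomial time, at every width (Theorem 1). Computing $\beta$ bits of this minimizer takes time polynomial in $\beta$.
2. The final loss is at most the initial loss plus $\varepsilon$. The initial point may come from any training heuristic run on a slightly noisy copy of the data (Corollary 1).
3. Pruning cannot be dropped from the theorem unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).

The proof rests on two ideas. First, a perturbation of the data that pushes the network off concave kinks normally also tears it off convex kinks, at a first-order cost. We avoid this cost by translating the two classes in opposite directions and letting each neuron travel with the class it votes against. Second, samples with very small loss slope escape this mechanism. A recursion of constant depth identifies them and perturbs them by much more than they can move the network.

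Section 2 reviews related work. Section 3 gives a certificate of local optimality, Section 4 describes DCWALK, and Section 5 analyzes it. Section 6 discusses what remains open. All proofs are in the appendix.

## 2 Background

Earlier work falls into three groups.

***Global optimization:*** Pilanci and Ergen (2020) reformulate weight-decay training as a convex program whose size is exponential in the rank of the data. Wang and Pilanci (2023) prove hardness of approximation through Max-Cut and give polynomial algorithms for special datasets. Kim and Pilanci (2024) obtain approximation guarantees for random data and sufficiently wide networks.

***Local optimization:*** Refinements of DCA reach directionally stationary points in the limit (Pang et al., 2017; Feng and Yuan, 2026; Le Thi et al., 2026). Perturbed subgradient methods converge asymptotically to local minimizers of suitably regular functions (Davis et al., 2021). Polynomial bounds are known for the weaker notion of Goldstein stationarity (Zhang et al., 2020). Kornowski et al. (2024) ask whether non-asymptotic guarantees for local minimality are possible, and prove an exponential lower bound in the oracle model. Tian and So (2023) study how to test stationarity for ReLU networks, and the distinction between convex and concave kinks is central there too. Ahmadi and Zhang (2022) show that finding a local minimizer of a quadratic over a polytope is NP-hard.

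***Smoothed local search:*** Local search for Max-Cut has quasi-polynomial smoothed complexity on general graphs (Etscheid and Röglin, 2017) and polynomial smoothed complexity on complete graphs (Angel et al., 2017). We borrow two ideas from combinatorial optimization. Approximate local optima are cheap to find (Orlin et al., 2004), and random coefficients separate nearly tied solutions (Beier and Vöcking, 2006). In those settings the objective is linear in the random coefficients, whereas (P) has kinks of both signs in them.

To our knowledge, no earlier algorithm finds exact local minimizers of (P) in polynomial time on smoothed data with unrestricted $m$, $n$ and $N$, with or without pruning, while essentially retaining the loss of its starting point.

## 3 Optimization Problem

### 3.1 Problem Statement

The labels are fixed, and $X\in\mathbb R^{m\times n}$ is the random matrix with rows $x_j$.

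**Assumption 1.** For every fixed matrix $\Delta$, the total variation distance between $X$ and $X+\Delta$ is at most $\varphi\|\Delta\|_F$.

Arbitrary points plus independent $\mathcal N(0,\nu^2I)$ noise satisfy this with $\varphi=1/\nu$. Independent samples from $C^1$ densities $f_j$ with $\int\|\nabla f_j\|\le\varphi_0$ satisfy it with $\varphi=\sqrt m\,\varphi_0$.

The algorithm receives the data, numbers $\gamma,\varepsilon,p\in(0,1]$ and $R,\varphi\ge1$, and a fixed initial point with $\|\theta^0\|\le R$. Arithmetic, elementary functions and uniform sampling have unit cost.

**Definition 1.** Let $I$ be the set of nonzero neurons of $\theta^*$. We call $\theta^*$ a *pruned local minimizer of radius $r$* if $L(\theta)>L(\theta^*)$ for every $\theta\neq\theta^*$ that vanishes outside $I$ and satisfies $\|\theta-\theta^*\|\le r$.

Throughout, $C$ denotes a fixed polynomial in $m,n,N,R,\varphi,1/\gamma,1/\varepsilon,1/p$, which may change from line to line. The integer $Q$ is one further such polynomial, chosen larger than $100$ times each of the finitely many $C$ that occur. No $C$ depends on $Q$. All inputs considered have norm at most $R+1$, and all network weights have norm at most $C$. Proposition 4 verifies the latter for the algorithm.

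### 3.2 Sufficient Optimality Conditions

We use the standard rescaling of ReLU neurons (Neyshabur et al., 2015). Fix signs $s_i=\operatorname{sign}\alpha_i^0$, with $\operatorname{sign}0=1$. A *state* is a tuple $v=(v_i)_{i\in I}$ with $I\subseteq[N]$ and $v_i=(w_i,b_i)\in\mathbb R^n\times\mathbb R$. Put

$$
z_{ij}=\langle v_i,\bar x_j\rangle,\qquad q_j=y_j\sum_is_i\sigma(z_{ij}),\qquad F(v)=\frac1m\sum_j\ell(q_j)+\gamma\sum_i\|v_i\|.
$$

If $s_i\alpha_i\ge0$ and $v_i=|\alpha_i|u_i$ for all $i$, then

$$
L(\theta)=F(v)+\frac\gamma2\sum_i(|\alpha_i|-\|u_i\|)^2. \tag{1}
$$

Let $v^0$ be the state that corresponds to $\theta^0$.

A pair $(i,j)$ is *concave* if $s_i=y_j$ and *convex* otherwise. A *pattern* $P$ is a set of concave pairs, and $P(v)$ is the set of concave pairs with $z_{ij}>0$. Define

$$
q_j^P=\sum_{i:(i,j)\in P}z_{ij}-\sum_{i:s_i\ne y_j}\sigma(z_{ij}),\qquad F_P(v)=\frac1m\sum_j\ell(q_j^P)+\gamma\sum_i\|v_i\|.
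$$

The *slope* of sample $j$ is $W_j=-\ell'(q_j)=1/(1+e^{q_j})$, and likewise $W_j^P=-\ell'(q_j^P)$. Changing $q_j$ by at most $1$ changes $W_j$ by a factor of at most $e$.

**Proposition 1.** Each $F_P$ is convex, and $F(v)=\min_PF_P(v)=F_{P(v)}(v)$. Moreover, $q_j-q_j^P$ is the sum of $|z_{ij}|$ over the pairs $(i,j)$ on which $P$ and $P(v)$ disagree.

*Proof.* See Appendix A. ∎

Set $\eta=Q^{-2000}$ and $h=\varepsilon/(4N)$.

**Definition 2.** A state $\bar v$ with pattern $P=P(\bar v)$ is *settled* if

$$
F(\bar v)\le\min F_P+\eta\qquad\text{and}\qquad\min_{v:\,v_i=0}F_P(v)\ge F(\bar v)+h/2\quad\text{for all }i\in I.
$$

For a settled state we write $S_\rho=\{v:F_P(v)\le F(\bar v)+\rho^2\}$.

The function $F_P$ need not be strongly convex. Nevertheless, its sublevel sets control the slopes and the directions $\hat v_i=v_i/\|v_i\|$.

**Lemma 1.** Let $\bar v$ be settled and $\sqrt\eta\le\rho\le1/Q$. For all $v,v'\in S_\rho$:

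- (a) $\|v_i\|\ge1/C$ and $\|\hat v_i-\hat v_i'\|\le C\rho$.
- (b) $|z_{ij}(v)|\le C\rho$ for every pair on which $P$ and $P(v)$ disagree.
- (c) $W_j(v)\le W_j^P(v)\le6W_j(v')+C\rho^2$.

*Proof.* See Appendix A. ∎

**Proposition 2 (Certificate).** Let $\bar v$ be settled, with $|z_{ij}(\bar v)|>Q^{-780}$ for all concave pairs. Then $F_P$ has a unique minimizer $v^*$, and all $v_i^*$ are nonzero. Define $\theta^*$ by

$$
\alpha_i^*=s_i\|v_i^*\|^{1/2},\qquad u_i^*=v_i^*/\|v_i^*\|^{1/2}\qquad(i\in I),
$$

and by zero outside $I$. Then $\theta^*$ is a pruned local minimizer of radius $Q^{-800}$ with $L(\theta^*)\le F(\bar v)$. It can be computed to accuracy $2^{-\beta}$ in time polynomial in $Q$ and $\beta$.

*Proof.* See Appendix A. ∎

Settled states are easy to compute. The task is to find one that stays away from all concave kinks.

## 4 DCWALK Algorithm

DCWALK runs DCA on polynomially many nearby datasets, arranged in a tree. We will show that most leaves of this tree satisfy the certificate. The given dataset is planted at a random leaf.

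### 4.1 Derivation of Subproblems

For $\tau\in\mathbb R^n$, move the inputs and the neurons according to

$$
x_j^\tau=x_j+y_j\tau,\qquad v_i^\tau=(w_i,\ b_i+s_i\langle w_i,\tau\rangle).
$$

An *instance* is a pair $D=(X,\tau)$. We write $F(v;D)$, $z_{ij}(v;D)$, $W_j(v;D)$ and so on for the quantities of Section 3.2 evaluated at $v^\tau$ on the inputs $x_j^\tau$. For $\|\tau\|\le1/2$, the map $v_i\mapsto v_i^\tau$ is linear and changes norms by a factor of at most $2$. Hence Section 3.2 applies at each instance. The key identity is

$$
z_{ij}(v;X,\tau)=z_{ij}(v;X,0)+(s_i+y_j)\langle w_i,\tau\rangle. \tag{2}
$$

Thus concave pairs move with $\tau$, while convex pairs do not move at all.

**Proposition 3.** For fixed $v$, $X$ and $P$, the function $\tau\mapsto F_P(v;X,\tau)$ is smooth, and its Hessian has norm at most $C$. Consequently $F(v;X,\tau)-C\|\tau\|^2$ is concave in $\tau$.

*Proof.* See Appendix B. ∎

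### 4.2 Solution of Subproblems

**Descent.** At an instance $D$ we run a damped DCA. Given $v$, let $P=P(v;D)$ and compute $v'$ with $F_P(v';D)\le\min F_P(\cdot\,;D)+\eta/2$. If $F_P(v';D)\ge F(v;D)-\eta/2$, stop. Otherwise move to $v+(\eta/Q)(v'-v)$ and repeat. Each move has length at most $\eta$, and by Proposition 1 it lowers $F(\cdot\,;D)$ by at least $\eta^2/(2Q)$.

**Pruning test.** Suppose the descent stops at $\bar v$ with pattern $P$. For each $i\in I$, minimize $F_P(\cdot\,;D)$ subject to $v_i=0$, to accuracy $\eta$. The test is *positive* if one of the resulting states has value at most $F(\bar v;D)+h$. If the test is negative, $\bar v$ is settled.

### 4.3 Pseudocode

The recursion has four levels. Level $l$ uses a step length $\delta_l$, a tolerance $E_l=Q^{4l+4}\delta_l^2$, a radius $\rho_l=Q^{23}\delta_l$, a noise size $\omega_l$, and $T_l=\delta_{l-1}^2/(Q^2\delta_l^2)$ steps.

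| $l$ | $\delta_l$ | $E_l$ | $\rho_l$ | $\omega_l$ |
|---|---|---|---|---|
| 0 | $Q^{-2}$ | $1$ | | |
| 1 | $Q^{-100}$ | $Q^{-192}$ | $Q^{-77}$ | $Q^{-252}$ |
| 2 | $Q^{-200}$ | $Q^{-388}$ | $Q^{-177}$ | $Q^{-254}$ |
| 3 | $Q^{-300}$ | $Q^{-584}$ | $Q^{-277}$ | $Q^{-256}$ |
| 4 | $Q^{-400}$ | $Q^{-780}$ | $Q^{-377}$ | |

Let $U$ be the set of the $2n$ signed coordinate vectors of $\mathbb R^n$. For $H\subseteq[m]$, let $\mathrm{Box}(H,\omega)$ be the law of an $m\times n$ matrix with independent uniform entries from $[-\omega,\omega]$ in the rows $H$ and zeros elsewhere.

A *node* of level $l$ consists of an instance $D=(X,\tau)$ and a *reference* state $\bar v$ that is settled at $D$. Its *tangent* is

$$
A(\tau')=F(\bar v;D)+\langle\nabla_\tau F_{P(\bar v;D)}(\bar v;D),\ \tau'-\tau\rangle .
$$

A state $v$ *undercuts* the node if

$$
F(v;X,\tau+\delta_ld)<A(\tau+\delta_ld)-E_l\quad\text{for some }d\in U.
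$$

**Algorithm 1: $\mathrm{Walk}(l,v,X,\tau_0,H)$.** Create a pool of states containing only $v$. For $k=1,\dots,T_l$, perform the following *step*.

1. Draw $d_k\in U$ uniformly and set $\tau_k=\tau_{k-1}+\delta_ld_k$. If $\|\tau_k-\tau_0\|_1>\delta_{l-1}/2$, the walk *exits* and returns.
2. Run the descent at $D=(X,\tau_k)$, starting from the pool element with the least $F(\cdot\,;D)$. Call the result $\bar v$ and apply the pruning test.
3. Open the node $(D,\bar v)$. If $\bar v$ undercuts it, the step *fails*.
4. If $l\le3$, set $H'=\{j\in H:W_j(\bar v;D)\le Q^2\rho_l^2\}$, draw $\xi\sim\mathrm{Box}(H,\omega_l)$, and call $\mathrm{Walk}(l+1,\bar v,X+\xi,\tau_k,H')$.
5. Close the node.

When a step fails, its node is closed, all deeper walks and nodes are abandoned, and its walk proceeds to the next step. Two further rules apply at all times.

- *Storing.* Each new descent iterate is tested against all open nodes. If it undercuts none, it is *stored*, meaning that it is added to the pools of all running walks. Otherwise it is discarded, and the step of the outermost node that it undercuts fails.
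- *Pruning.* If a pruning test is positive, the vanishing neuron is removed from $I$. The pool of the level-1 walk is replaced by the state that the test found, and the current level-1 step fails.

The *free run* from $X^0$ is $\mathrm{Walk}(1,v^0,X^0,0,[m])$. A node of level $l$ has an *address* $(k_1,\dots,k_l)$, which lists the steps leading to it.

**Algorithm 2: DCWALK.**

1. Draw $K=(k_1,\dots,k_4)$ uniformly from $\prod_l[T_l]$. Draw in advance the directions of the four walks leading to $K$. They determine the translation $\tau^*$ at this address.
2. Draw $\zeta^1\sim\mathrm{Box}([m],\omega_1)$ and set $X^0=X-y\,\tau^{*\top}-\zeta^1$. Give up if a row of $X^0$ has norm greater than $R$.
3. Execute the run from $X^0$ with one change. At the node $(k_1,\dots,k_l)$, for $l\le3$, use $\xi=\zeta^l-\zeta^{l+1}$. Here $\zeta^{l+1}\sim\mathrm{Box}(H',\omega_{l+1})$ is drawn at that moment if $l\le2$, and $\zeta^4=0$.
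4. If the node $K$ is opened and its reference satisfies the hypothesis of Proposition 2, return its neuron set $I$ and its pattern $P$. Otherwise give up.

The noise terms telescope. The instance at $K$ is therefore $(X-y\tau^{*\top},\tau^*)$, whose translated inputs are exactly the given inputs $X$. In particular, any answer that DCWALK returns is correct.

### 4.4 Computational Complexity

Call $(X,\tau)$ *admissible* if $\|\tau\|_1$ and all entries of $|X-X^0|$ are at most $Q^{-2}$. Every instance evaluated during a run is admissible.

**Proposition 4.** Let the rows of $X^0$ have norm at most $R$. In the free run and in DCWALK, every pool element $v$ satisfies

$$
F(v;D)\le F(v^0;X^0,0)+\varepsilon/2
$$

at every admissible $D$, and hence $\|v\|\le C$. The running time is $Q^{O(1)}$.

*Proof.* See Appendix B. ∎

## 5 Convergence Analysis

### 5.1 Convergence Conditions

We establish four conditions. The first three concern the free run from an arbitrary fixed $X^0$ with rows of norm at most $R$.

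- **(H1) Confinement.** While a node is open, the search remains in a small sublevel set of one convex function.
- **(H2) Rare failures.** Few steps fail.
- **(H3) Separation.** A random leaf satisfies the certificate.
- **(H4) Planting.** The run of DCWALK is statistically close to a free run.

### 5.2 Proof of Convergence Conditions

For a node of level $l$, let $S$ denote the set $S_{\rho_l}$ of its reference at its instance. A state *belongs* to the node if it was stored while the node was open, or if it is the reference and does not undercut the node. No such state undercuts the node.

**Lemma 2 (Kinks of large slope are detected).** Let $(D,\bar v)$ be a node of level $l$. Suppose that $v\in S$ does not undercut it and that $F(v;D)\le F(\bar v;D)+10E_l$. If a concave pair satisfies $|z_{ij}(v;D)|\le E_l$, then $W_j(v;D)\le Q^{21}\delta_l$.

**Proposition 5 (H1).** Let $v$ belong to a node of level $l$ with instance $D=(X,\tau)$, reference $\bar v$ and pattern $P=P(\bar v;D)$. Then:

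- (a) If $l\le3$ and $\xi$ is the noise drawn at the node, then $|F(v;X+\xi,\tau')-F(v;X,\tau')|\le E_l$ whenever $\|\tau'-\tau\|_1\le\delta_l$.
- (b) $F(v;D)\le F(\bar v;D)+10E_l$.
- (c) $F_P(v;D)\le F(\bar v;D)+\rho_l^2/2$. In particular, $v\in S$.

**Proposition 6 (H2).** Condition on the history up to the start of a walk of level $l$. The walk exits with probability at most $1/Q$, and the expected number of its failed steps is at most $T_l/Q$.

**Proposition 7 (H3).** Let $K$ be a uniform address of level 4, independent of the free run. With probability at least $1-9/Q$, the node $K$ is opened and its reference satisfies the hypothesis of Proposition 2 at its instance.

**Proposition 8 (H4).** Under Assumption 1, consider the joint law of $K$, $X^0$ and the run in DCWALK. It is within total variation distance $1/Q$ of the following law: $X^0$ is distributed as $X$, the run is free, and $K$ is uniform and independent of both.

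*Proofs.* See Appendix C. ∎

### 5.3 Convergence to Local Minimizers in Polynomial Time

**Theorem 1.** Let Assumption 1 hold. DCWALK runs in time polynomial in $m,n,N,R,\varphi,1/\gamma,1/\varepsilon$ and $1/p$. With probability at least $1-p-\mathbb P(\max_j\|x_j\|>R)$, it returns a set $I\subseteq[N]$ and a pattern $P$. The unique minimizer of the convex function $F_P$ then defines a point $\theta^*$ with the following properties.

1. The nonzero neurons of $\theta^*$ are those in $I$, and $\theta^*$ is a pruned local minimizer of (P) of inverse-polynomial radius.
2. $\theta^*$ is Fréchet-critical for the full network, that is, $\liminf_{\theta\to\theta^*}\frac{L(\theta)-L(\theta^*)}{\|\theta-\theta^*\|}\ge0$ with all $N$ neurons free.
3. $L(\theta^*)\le L(\theta^0)+\varepsilon$.
4. A point within $2^{-\beta}$ of $\theta^*$ can be computed in time polynomial in $\beta$ and the above parameters.

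*Proof.* See Appendix C. ∎

If $L(\theta^0)+\varepsilon$ is below the optimal value at width $N-1$, property 3 forces $I=[N]$. In that case $\theta^*$ is a strict local minimizer of (P) in the usual sense.

Theorem 1 takes $\theta^0$ to be independent of $X$, but it also covers warm starts.

**Corollary 1.** Let $X$ be a fixed matrix plus independent $\mathcal N(0,\nu^2)$ entries. Let $X'$ be $X$ plus independent $\mathcal N(0,\nu'^2)$ entries, with $\nu'\le\min(\nu,1)$. Then Theorem 1 holds with $\varphi=1/\nu'$ for any $\theta^0$ of norm at most $R$ that is computed from $(X',y)$.

*Proof.* Given $X'$ and $\theta^0$, the entries of $X$ are independent Gaussians of variance at least $\nu'^2/2$. Apply Theorem 1 conditionally and average. ∎

### 5.4 Necessity of Pruning

**Theorem 2.** Fix any $N\ge1$. Let the inputs be points of $\{0,\pm1\}^n$ plus independent $\mathcal N(0,\nu^2I)$ noise. Suppose that a randomized Turing machine, in time polynomial in $m,n,1/\gamma$ and $1/\nu$, outputs with probability at least $3/4$ the set of nonzero neurons of some local minimizer of (P). Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

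*Proof.* See Appendix C. ∎

The reduction combines the link to Max-Cut of Wang and Pilanci (2023) with the idea of Ahmadi and Zhang (2022) of making every local minimizer reveal the answer.

## 6 Conclusions and Future Work

On slightly noisy inputs, a single hidden layer ReLU classifier of any width can be trained to exact local optimality in polynomial time, provided that neurons may be deleted. Deciding whether a vanished neuron can be profitably revived remains NP-hard.

The result has two limitations. First, the degree of the polynomial is very large, so the theorem settles a complexity question and does not give a practical solver. Second, we do not cover the squared loss or the data-weighted regularizer used by DCON. Our proof uses the fact that moving a sample of slope $W$ by $\omega$ changes the objective by about $W\omega$. Under the squared loss, moving a sample with zero residual can still cost $\omega^2$, which is too much for Proposition 5(a). Whether Theorem 1 holds for least squares is open.

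## Appendix A: Optimization Problem

We use one standard algorithmic fact. The ellipsoid method minimizes a $C$-Lipschitz convex function over a ball of radius $C$ in dimension at most $C$, to accuracy $t$, in time polynomial in $C$ and $\log(1/t)$ (Nesterov, 2004).

### A.1 Proof of Proposition 1

The function $q_j^P$ is concave, and $\ell$ is convex and decreasing, so $F_P$ is convex. For a concave pair, $\sigma(z_{ij})-z_{ij}\mathbf 1[(i,j)\in P]$ equals $|z_{ij}|$ if $P$ and $P(v)$ disagree on it, and equals zero otherwise. The remaining claims follow. ∎

### A.2 Proof of Lemma 1

Let $v^*$ minimize the coercive function $F_P$. By optimality, there are supergradients $g_j$ of $q_j^P$ at $v^*$ and subgradients $a_i$ of the norm at $v_i^*$ such that

$$
\frac1m\sum_jW_j^P(v^*)\,g_j=\gamma\,(a_i)_{i\in I}.
$$

The Bregman divergence of $\ell$ between two margins equals the Kullback–Leibler divergence between Bernoulli laws whose means are the two slopes. It is therefore at least the squared difference of the square roots of the slopes. Together with the concavity of $q_j^P$, this gives

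$$
\ell(q_j^P(v))-\ell(q_j^P(v^*))\ge-W_j^P(v^*)\langle g_j,v-v^*\rangle+\Big(\sqrt{W_j^P(v)}-\sqrt{W_j^P(v^*)}\Big)^2 .
$$

Since $\|a_i\|\le1$ and $\langle a_i,v_i^*\rangle=\|v_i^*\|$, we also have

$$
\|v_i\|-\|v_i^*\|\ge\langle a_i,v_i-v_i^*\rangle+\tfrac12\|v_i\|\,\|\hat v_i-a_i\|^2.
$$

On summing, the linear terms cancel:

$$
F_P(v)-F_P(v^*)\ge\frac1m\sum_j\Big(\sqrt{W_j^P(v)}-\sqrt{W_j^P(v^*)}\Big)^2+\frac\gamma2\sum_i\|v_i\|\,\|\hat v_i-a_i\|^2. \tag{3}
$$

On $S_\rho$ the left side is at most $2\rho^2$.

(a) Setting $v_i$ to zero changes $F_P$ by at most $C\|v_i\|$. Since $\bar v$ is settled, $C\|v_i\|\ge h/2-\rho^2\ge h/4$. The bound on the directions now follows from (3).

(b) For such a pair, $\langle\hat v_i,\bar x_j\rangle$ and the corresponding number for $\bar v$ have a nonpositive product. By (a), they differ by at most $C\rho$.

(c) By (b) and Proposition 1, $0\le q_j-q_j^P\le1$ on $S_\rho$, so $W_j\le W_j^P\le eW_j$ there. By (3), $W_j^P(v)\le2W_j^P(v')+C\rho^2$. ∎

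### A.3 Proof of Proposition 2

*Uniqueness and approximation.* Let $v^*$ be a minimizer. It lies in $S_{\sqrt\eta}$, so its neurons are nonzero and $a_i=\hat v_i^*$ in (3). Suppose that $F_P(v)\le F_P(v^*)+t^2$ with $0\le t\le\sqrt\eta$. By (3) and Lemma 1(a), $\|\hat v_i-\hat v_i^*\|\le Ct$. All margins are bounded by $C$, so (3) also gives $|q_j^P(v)-q_j^P(v^*)|\le e^Ct$.

Put $c_i=\|v_i\|-\|v_i^*\|$ and $v(r)_i=(\|v_i^*\|+rc_i)\hat v_i^*$. Then $v(0)=v^*$ and $\|v(1)-v\|\le Ct$. Let $J\supseteq[0,1]$ be the interval on which all coefficients $\|v_i^*\|+rc_i$ are nonnegative.

On $J$, each $q_j^P(v(r))$ is affine in $r$. Comparing $r=0$ with $r=1$ shows that its derivative is at most $e^Ct$ in absolute value. The same holds for the regularizer, because $|F_P(v(1))-F_P(v(0))|\le Ct$. Since $\ell$ is $1$-Lipschitz,

$$
F_P(v(r))\le F_P(v^*)+|r|\,e^Ct\qquad(r\in J).
$$

If $c\ne0$, then $J$ has an endpoint with $|r|\le C/\|c\|_\infty$. A neuron vanishes there, so $|r|e^Ct\ge h/2$. We conclude that $\|c\|_\infty\le e^Ct$ and hence $\|v-v^*\|\le e^Ct$.

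Taking $t=0$ proves uniqueness. The map from $v$ to $\theta$ is $C$-Lipschitz near $v^*$. Running the ellipsoid method with $t=\min(\sqrt\eta,e^{-Q}2^{-\beta})$ therefore proves the approximation claim.

*Local minimality.* By Lemma 1(a) with $\rho=\sqrt\eta$, each concave $z_{ij}(v^*)$ has the sign of $z_{ij}(\bar v)$ and absolute value at least $Q^{-781}$. Thus $F=F_P$ within distance $Q^{-790}$ of $v^*$.

Let $\theta$ vanish outside $I$ and satisfy $\|\theta-\theta^*\|\le Q^{-800}$. Its output weights have the signs $s_i$, and its state $v$ lies within $Q^{-790}$ of $v^*$. By (1),

$$
L(\theta)\ge F(v)=F_P(v)\ge F_P(v^*)=L(\theta^*).
$$

Equality requires $v=v^*$ and $|\alpha_i|=\|u_i\|$ for all $i$, which means $\theta=\theta^*$. Finally, $F_P(v^*)\le F(\bar v)$. ∎

## Appendix B: Derivation of Algorithm

### B.1 Proof of Proposition 3

By (2), $q_j^P$ is affine in $\tau$, and

$$
\nabla_\tau\,\ell(q_j^P)=-2y_jW_j^P\sum_{i:(i,j)\in P}w_i. \tag{4}
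$$

Since $|\ell''|\le1/4$, the Hessian of this term has norm at most $C$. The function $\tau\mapsto\|v_i^\tau\|$ is constant if $w_i=0$. Otherwise its Hessian is $\|w_i\|^2w_iw_i^\top/\|v_i^\tau\|^3$, which has norm at most $\|w_i\|$. The last claim holds because a minimum of concave functions is concave. ∎

### B.2 Proof of Proposition 4

Let $F^0=F(v^0;X^0,0)\le C$. At admissible instances, $F\ge\frac\gamma2\sum_i\|v_i\|$. So any state with $F\le F^0+2$ at one admissible instance has norm at most $C$. For such a state and any admissible $D,D'$, Lipschitz continuity gives

$$
|F(v;D)-F(v;D')|\le1/Q,\qquad W_j(v;D)\le e\,W_j(v;D'). \tag{5}
$$

Each pool contains the starting state of its walk, or, at level 1, the state from the last pruning. The iterates and the reference of a step are no worse than this state at the instance of the step. By (5), an upper bound valid at all admissible instances therefore grows by at most $1/Q$ per level and by at most $h+1/Q$ at a pruning.

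There are four levels and at most $N$ prunings. By induction, all values are at most $F^0+Nh+5(N+1)/Q\le F^0+\varepsilon/2$.

A run has at most $4T_1T_2T_3T_4$ steps, and a descent has at most $CQ/\eta^2$ iterations. The pools thus have polynomial size. Each convex program is solved by the ellipsoid method. ∎

## Appendix C: Convergence Analysis

We first record two consequences of Proposition 3. Consider a node of level $l$ with instance $(X,\tau)$, and let $B$ be the $\ell_1$-ball of radius $\delta_l$ around $\tau$. The reference satisfies

$$
F(\bar v;X,\tau')\le A(\tau')+C\delta_l^2\qquad(\tau'\in B). \tag{6}
$$

For any state $v$, the function $G_v(\tau')=F(v;X,\tau')-A(\tau')-C\|\tau'-\tau\|^2$ is concave. If $v$ does not undercut the node, then $G_v\ge-2E_l$ at the vertices of $B$, and hence

$$
G_v\ge-2E_l\quad\text{on }B. \tag{7}
$$

### C.1 Proof of Lemma 2

Write $D=(X,\tau)$ and drop the index $l$. Let $P=P(v;D)$, and obtain $P'$ from $P$ by switching the pair $(i,j)$. Then $F_{P'}(v;D)\le F(v;D)+E$.

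Put $g=\nabla_\tau F_{P'}(v;D)-\nabla_\tau F_P(v;D)$, and choose $d\in U$ with $\langle g,d\rangle=\|g\|_\infty$. Since $v$ does not undercut the node,

$$
\begin{aligned}
2F(\bar v;D)-2E&\le F_P(v;X,\tau+\delta d)+F_{P'}(v;X,\tau-\delta d)\\
&\le2F(v;D)+E-\delta\|g\|_\infty+C\delta^2 .
\end{aligned}
$$

Hence $\|g\|_\infty\le24E/\delta$.

Since $|W_j^{P'}-W_j|\le E$, formula (4) shows that $g$ differs from $\pm\frac2mW_jw_i$ by at most $CE$. Moreover, $\|v_i\|\ge1/C$ and $|z_{ij}|\le E$ force $\|w_i\|\ge1/C$, because $|b_i|\le|z_{ij}|+C\|w_i\|$. Therefore $W_j\le CE/\delta\le Q^{21}\delta$. ∎

### C.2 Proof of Proposition 5

Every stored state lies within $\eta$ of its predecessor in the descent, and this predecessor belongs to all open nodes. So every state that belongs to a node is joined to its reference by a chain of such states, with steps of length at most $\eta$.

We argue by induction over time, for all nodes at once. For a reference, (b) and (c) are trivial, and (a) follows as in Part 1 below. Now let $v$ be a newly stored state. Its predecessor satisfies (c) at every open node, and $C\eta\le\rho_l^2/2$. Hence $v\in S$ for every open node.

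*Part 1: claim (a).* For $l=1$, the difference is at most $C\omega_1\le E_1$.

Let $l\in\{2,3\}$. The noise is supported on samples whose slope at the reference of the parent node is at most $Q^2\rho_{l-1}^2$. The state $v$ lies in the set $S$ of that parent. By Lemma 1(c) and (5), these samples have slope at most $CQ^2\rho_{l-1}^2$ at $v$, for every admissible instance. The difference in (a) is thus at most $CQ^2\rho_{l-1}^2\omega_l$. This equals $CQ^{-406}\le E_2$ for $l=2$, and $CQ^{-608}\le E_3$ for $l=3$.

*Part 2: claim (b).* We treat the open nodes from the innermost to the outermost. Let $D'=(X+\xi,\tau')$ be the current instance of the walk called by the node, so that $\|\tau'-\tau\|_1\le\delta_l/2$. We first show that

$$
F(v;D')\le F(\bar v;D')+E_l. \tag{8}
$$

For the innermost node, $v$ comes from a descent at $D'$ that started at the best element of a pool containing $\bar v$. For any other node, $D'$ is the instance of its open child. The reference $\bar v'$ of that child satisfies $F(\bar v';D')\le F(\bar v;D')$ for the same reason. Then (8) follows from (b) for the child, since $10E_{l+1}\le E_l$.

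Combine (8) with (6) and with (a) for both $v$ and $\bar v$. This gives $G_v(\tau')\le4E_l$. Since $2\tau'-\tau\in B$, concavity and (7) yield

$$
F(v;D)-F(\bar v;D)=G_v(\tau)\le2G_v(\tau')-G_v(2\tau'-\tau)\le10E_l .
$$

*Part 3: claim (c).* Evaluate everything at $D$. Suppose that $P$ and $P(v)$ disagree on $(i,j)$. Then some state $v'$ on the chain from $\bar v$ to $v$ has $|z_{ij}(v')|\le C\eta\le E_l$. All states on this chain lie in $S$, satisfy (b), and do not undercut the node. Lemma 2 thus gives $W_j(v')\le Q^{21}\delta_l=\rho_l/Q^2$. By Lemma 1,

$$
W_j^P(v)\le C\rho_l/Q^2\qquad\text{and}\qquad|z_{ij}(v)|\le C\rho_l .
$$

The convexity of $\ell$ and Proposition 1 now give

$$
F_P(v)-F(v)\le\frac1m\sum_jW_j^P(v)\,(q_j-q_j^P)\le C\rho_l^2/Q^2 .
$$

Adding (b) and using $E_l\le Q^{-26}\rho_l^2$ proves (c). ∎

### C.3 Proof of Proposition 6

By Doob's inequality for $\|\tau_k-\tau_0\|^2$, the exit probability is at most $4nT_l\delta_l^2/\delta_{l-1}^2=4n/Q^2$.

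Let $X$ be the matrix of the walk. Let $A^{\rm par}$ be the tangent of the node that called it, with $A^{\rm par}=0$ for $l=1$. Call a step *completed* if the walk neither exits nor is abandoned during it. Failed steps count as completed. Let $\kappa\le T_l$ be the number of completed steps, and draw one extra direction if $\kappa=T_l$. For $k\le\kappa+1$, define

$$
M_k=\min_vF(v;X,\tau_k)-A^{\rm par}(\tau_k),
$$

where the minimum is over the pool at the start of step $k$.

For $l\ge2$, every pool element belongs to the calling node. By (6), (7) and Proposition 5(a), we have $M_1\le2E_{l-1}$ and $M_k\ge-3E_{l-1}$. For $l=1$, we have $0\le M_k\le C=CE_0$.

Consider a completed step $k$ without pruning. Its node has a tangent $A$ with $A(\tau_k)-A^{\rm par}(\tau_k)\le M_k$, and its reference is in the pool. By (6), the pool minimum at $\tau_k+\delta_ld$ is at most $A(\tau_k+\delta_ld)+C\delta_l^2$ for every $d\in U$.

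If the step failed, the pool also contains a state within $\eta$ of one that undercuts the node. For at least one $d$, the pool minimum is then at most $A(\tau_k+\delta_ld)-E_l/2$.

The next direction is uniform and independent of the past, and both tangents are affine. Therefore

$$
\mathbb E[M_{k+1}\mid\text{history through step }k]\le M_k+C\delta_l^2-\frac{E_l}{4n}\mathbf 1[\text{step }k\text{ failed}].
$$

Completed steps with pruning occur only for $l=1$. There are at most $N$ of them, and each raises $M_k$ by at most $C$. Summing over the completed steps and taking expectations gives

$$
\mathbb E[\text{number of failed steps}]\le N+\frac{C\,(E_{l-1}+T_l\delta_l^2)}{E_l}.
$$

Since $T_lE_l=Q^2E_{l-1}$ and $E_l\ge Q^8\delta_l^2$, this is at most $T_l/Q$. ∎

### C.4 Proof of Proposition 7

Fix $l$. By Proposition 6, the probability that the level-$l$ walk leading to $K$ is started and then exits or fails at step $k_l$ is at most $2/Q$. Suppose that none of these four events occurs. Then all four nodes $(D_l,\bar v^l)$ leading to $K$ are opened and none of their steps fails. The state $v=\bar v^4$ is settled at $D_4$ and belongs to all four nodes.

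Let $H$ be the set passed to the level-3 walk, and let $(i,j)$ be a concave pair.

*Case 1: $j\notin H$.* Then $W_j(\bar v^l;D_l)>Q^2\rho_l^2$ for some $l\in\{1,2\}$. By Proposition 5(c), Lemma 1(c) and (5),

$$
W_j(v;D_4)\ge\rho_2^2=Q^{-354}>Q^{-379}=Q^{21}\delta_4 .
$$

Lemma 2, applied at the level-4 node, gives $|z_{ij}(v;D_4)|>E_4=Q^{-780}$.

*Case 2: $j\in H$.* Write $D_3=(X,\tau)$ and $\bar v_i^3=(w_i,b_i)$. The noise $\xi\sim\mathrm{Box}(H,\omega_3)$ is drawn after $\bar v^3$ is determined, and

$$
z_{ij}(\bar v^3;X+\xi,\tau)=z_{ij}(\bar v^3;D_3)+\langle w_i,\xi_j\rangle .
$$

Since $\|\bar v_i^3\|\ge1/C$, this number can have absolute value at most $Q^{-258}$ only if $\|w_i\|\ge1/C$. In that case its density is at most $C/\omega_3=CQ^{256}$. By a union bound, outside an event of probability $1/Q$, its absolute value exceeds $Q^{-258}$ for all $i\in I$ and $j\in H$.

By Proposition 5(c) and Lemma 1(a), the neuron directions of $v$ and $\bar v^3$ at $\tau$ differ by at most $C\rho_3$. Moreover, $D_4=(X+\xi,\tau')$ with $\|\tau'-\tau\|\le\delta_3$. Hence

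$$
|z_{ij}(v;D_4)|\ge Q^{-258}/C-CQ^{-277}-CQ^{-300}>Q^{-780}.\qquad∎
$$

### C.5 Proof of Proposition 8

We modify DCWALK in three stages.

Given all the random choices of the algorithm, $X^0$ is $X$ shifted by $-y\tau^{*\top}-\zeta^1$. Since $\mathbb E\|\tau^*\|\le\sum_l\delta_l\sqrt{T_l}$, this shift has expected norm at most $C/Q^2$. By Assumption 1, replacing $X^0$ by an independent copy of $X$ costs at most $C/Q^2$ in total variation.

After this replacement, $\zeta^1$ is used only in $\xi=\zeta^1-\zeta^2$. It is independent of the earlier history and of $\zeta^2$. Shifting a uniform box by $\zeta^2$ changes its law by at most $mn\,\omega_2/\omega_1=mn/Q^2$. At this cost, we replace $\xi$ by a fresh sample from $\mathrm{Box}([m],\omega_1)$.

Now $\zeta^2$ is used only in $\xi=\zeta^2-\zeta^3$, and the rows that support $\zeta^3$ are among those that support $\zeta^2$. The same replacement costs at most $mn/Q^2$.

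The remaining noise $\xi=\zeta^3$ is already a fresh sample with the correct law. The run is now free and independent of $K$, and the total cost is at most $1/Q$. ∎

### C.6 Proof of Theorem 1

The running time follows from Proposition 4. By Propositions 7 and 8, DCWALK gives up with probability at most $\mathbb P(\max_j\|x_j\|>R)+10/Q$, and $10/Q\le p$.

Otherwise Proposition 2 applies on the given inputs, which proves properties 1 and 4. The instance $(X,0)$ differs from $(X^0,0)$ by at most $C/Q^2$. By Proposition 4 and (1),

$$
L(\theta^*)\le F(v^0;X^0,0)+\varepsilon/2\le L(\theta^0)+1/Q+\varepsilon/2,
$$

which proves property 3.

Near $\theta^*$, the neurons outside $I$ change each prediction by at most $C\|\theta-\theta^*\|^2$. With property 1, this gives $L(\theta)\ge L(\theta^*)-C\|\theta-\theta^*\|^2$ for all nearby $\theta$, and property 2 follows. ∎

### C.7 Proof of Theorem 2

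Define

$$
\Gamma=\frac1{2m}\max_{\|u\|\le1}\Big|\sum_jy_j\sigma(\langle u,\bar x_j\rangle)\Big| .
$$

Suppose that $\Gamma>\gamma$. A single neuron $(\pm t,tu)$, with a maximizing $u$ and the matching sign, has loss $L(0)-(\Gamma-\gamma)t^2+O(t^4)$. So $0$ is not a local minimizer.

Suppose that $\Gamma<\gamma$ and $\theta\ne0$. The function $t\mapsto L(\sqrt t\,\theta)$ is convex on $[0,\infty)$, and its derivative at $0$ is at least $(\gamma-\Gamma)\|\theta\|^2/2>0$. So $\theta$ is not a local minimizer.

Thus, if $\Gamma\ne\gamma$, the set of nonzero neurons of any local minimizer is empty exactly when $\Gamma<\gamma$.

Now take a graph with $V$ vertices and $n$ edges whose maximum cut has size $c$, and an integer $c_0\in[n]$. Orient the edges, and let $a_k\in\{0,\pm1\}^n$ be the signed incidence vector of vertex $k$. Use the points $\pm a_k$ with label $1$ and $2V$ copies of the origin with label $-1$, so that $m=4V$. Since $\sigma(t+b)+\sigma(-t+b)-2\sigma(b)=\sigma(|t|-|b|)$, the unperturbed data satisfy

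$$
\Gamma=\frac1{2m}\max_{\|w\|\le1}\sum_k|\langle w,a_k\rangle|=\frac1{2m}\max_{\epsilon\in\{\pm1\}^V}\Big\|\sum_k\epsilon_ka_k\Big\|=\frac{\sqrt c}{m}.
$$

Choose $\gamma=\sqrt{c_0-1/2}\,/m$. Then $|\Gamma-\gamma|\ge1/(4m\sqrt n)$, and $\Gamma>\gamma$ exactly when $c\ge c_0$.

The noise changes $\Gamma$ by at most $\nu\sqrt n/2$ in expectation. For $\nu=1/(100mn)$, Markov's inequality shows that the sign of $\Gamma-\gamma$ is preserved with probability at least $49/50$. The machine reads only polynomially many bits of the noise, and these can be sampled efficiently up to negligible error. It would therefore decide whether $c\ge c_0$ with probability greater than $2/3$. ∎
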